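# A SHORT PROOF FOR THE STEINER 2-EDGE CONNECTED SUBGRAPH POLYTOPE ON WHEELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahjoub and Pesneau gave a complete linear description of the Steiner 2-edge connected subgraph polytope of a wheel whose spokes may be multiple. It consists of the trivial and Steiner cut inequalities and two families of $F$-partition type. We give a short, self-contained proof of this theorem for every set of terminals. The proof uses no induction, no contraction and no result on series-parallel graphs. It compares the right-hand side of a facet defining inequality with the weight of the rim. If the rim weighs at least as much, the problem reduces to covering the nodes of a cycle by edges. Otherwise, two spokes suffice in every optimal solution. The proof also gives a direct polynomial time separation procedure for these wheels.

**Keywords.** Polytope, Steiner 2-edge connected graph, wheel, edge cover.

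**Mathematics Subject Classification.** 05C85, 90C27.

## 1. INTRODUCTION

A communication network survives the loss of any single link if its important sites are pairwise joined by two edge-disjoint paths. Let $G=(V,E)$ be a graph and let $S\subseteq V$ be a set of *terminals*. We call $T\subseteq E$ a *solution* if it contains two edge-disjoint paths between any two terminals. The *Steiner 2-edge connected subgraph problem* asks for a solution of minimum weight.

For $W\subseteq V$, let $\delta(W)$ be the set of edges with exactly one end in $W$. It is a *Steiner cut* if both $W$ and $V\setminus W$ contain a terminal. By Menger's theorem, the incidence vectors of the solutions are the integer points satisfying

$$x(\delta(W))\ge 2\quad\text{for every Steiner cut }\delta(W), \tag{1.1}$$

$$0\le x(e)\le 1\quad\text{for every } e\in E. \tag{1.2}$$

These are the *Steiner cut* and *trivial* inequalities. The convex hull of these integer points is denoted by $\mathrm{STECSP}(G,S)$.

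On series-parallel graphs, (1.1) and (1.2) describe the polytope. This is due to Mahjoub [5] for $S=V$, and to Baïou and Mahjoub [1] for arbitrary $S$. For Halin graphs with $S=V$, Barahona and Mahjoub [2] obtained a description by adding $F$-partition inequalities. Mahjoub and Pesneau [6] found that coefficients other than 0 and 1 are needed when $S\neq V$, already on the wheel with five nodes. Their main result [6, Theorem 3.1] describes the polytope on the class $\Gamma$ of wheels with possibly multiple spokes.

The only proof of that result known to us is the original one. It is an induction that starts from the theorem of [1]. It uses two contraction lemmas, seven structural lemmas whose proofs are deferred to the report [7], and a case analysis with eight claims. The case of a non-terminal central node is left to the reader as similar. The proof given here needs one elementary lemma on the shape of solutions, and it treats both kinds of central node together. Apart from basic polyhedral theory, it relies only on the max-flow min-cut theorem and the integrality of network flows (see [8]).

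Like [6], we study the solutions that lie on a given facet. This method is familiar from Lovász's proof of the matching polytope theorem [4]. Two of our intermediate conclusions, a spoke of weight zero at each rim terminal and equal rim weights between consecutive terminals, also appear in [6, Lemmas 3.7 and 3.8], for rims whose edges all have positive weight. Our Claim 3.3 is an edge cover analogue, on a cycle, of Gallai's lemma on factor-critical graphs [3]. The simplification comes from the case distinction on the total weight of the rim, and from the reduction to edge covers. Together they remove the need to contract rim edges of weight zero or to determine the coefficients of the facet one at a time.

Section 2 presents the inequalities, and Section 3 proves that they describe the polytope on $\Gamma$. Section 4 deals with separation, and Section 5 closes with some remarks.

We end this section with notation. A graph of $\Gamma$ consists of a cycle $C$ on at least three nodes, the *rim*, and one further node $w$, the *hub*. Each rim node is joined to $w$ by one or more edges, called *spokes*. An *arc* is a nonempty set of consecutive rim nodes. Paths and cycles are identified with their edge sets. For $a\in\mathbb R^E$ and $T\subseteq E$, we put $a(T)=\sum_{e\in T}a(e)$.

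## 2. GENERALIZED STEINER $F$-PARTITION INEQUALITIES

Let $G\in\Gamma$. We recall the two families of [6], numbered (2.4) and (2.5) there.

For the first family, partition the rim nodes into arcs $V_1,\dots,V_p$. Let $I$ index the arcs that contain no terminal, and suppose that no two of these are adjacent. Suppose also that $q=p-|I|$ is odd and at least 3. Let $F$ consist of one spoke at each of the $q$ other arcs. Put $\Delta_1=\bigcup_{i\in I}\delta(V_i)$, and let $\Delta_2$ consist of the remaining edges that join two different sets among $\{w\},V_1,\dots,V_p$. The *generalized Steiner $F$-partition inequality* is

$$x(\Delta_1)+2x(\Delta_2\setminus F)\ge q+1. \tag{2.1}$$

The value $q=1$ is not excluded in [6]. Omitting it only makes the system smaller. Some restriction is in fact necessary, since the rim violates (2.1) when $p=q=1$ and $w\notin S$.

The second family is defined when $w\in S$. Let $V_1=\{w\}$, and partition the rim nodes into arcs $V_0,V_2,\dots,V_p$, with $p\ge2$, so that each of $V_2,\dots,V_p$ contains a terminal. Let $F$ consist of three edges of $\delta(V_0)$. Let $\Delta$ be the set of edges outside $F$ that join two different sets among $V_0,\dots,V_p$. The *Steiner $F$-partition inequality* is

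$$x(\Delta)\ge p-1. \tag{2.2}$$

**Lemma 2.1.** *Inequalities (2.1) and (2.2) are valid for $\mathrm{STECSP}(G,S)$.*

*Proof.* Let $T$ be a solution. For (2.2), summing (1.1) over $V_1,\dots,V_p$ gives $2p\le 2|T\cap\Delta|+3$, and we round.

For (2.1), let $b$ be its coefficient vector, and let $k$ be the number of spokes of $T$ at arcs without terminals. Then

$$b(T)\ \ge\ \sum_{i\notin I}|T\cap\delta(V_i)|-|F|+k\ \ge\ q+k.$$

Suppose that $b(T)=q$. Then $k=0$, so $|T\cap\delta(V_i)|\le2$ for all $i\in I$. As $b(T)$ is odd, one of these cuts contains exactly one edge $e$ of $T$. No path of $T$ between two terminals uses $e$. Thus $T\setminus\{e\}$ is a solution with $b(T\setminus\{e\})=q-1$, contrary to the bound just proved. $\square$

## 3. THE POLYTOPE $\mathrm{STECSP}(G,S)$ ON $\Gamma$

**Theorem 3.1** (Mahjoub and Pesneau [6]). *For every $G\in\Gamma$ and every $S\subseteq V$, the polytope $\mathrm{STECSP}(G,S)$ is described by the trivial inequalities, the Steiner cut inequalities, inequalities (2.1) and, if $w\in S$, inequalities (2.2).*

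We first describe the solutions, and then prove the theorem in Section 3.2.

### 3.1. Structural properties

Let $s$ be the number of rim terminals, and suppose that $s\ge2$. These terminals divide $C$ into $s$ paths, called *gaps*. Let $t$ be an end of a gap $R$. An *exit of $t$ in $R$* is a path from $t$ to $w$ that follows $R$, stops short of its other end, and finishes with a spoke. In particular, a spoke at $t$ is an exit of $t$ in both gaps at $t$. We say that a gap *serves* its two ends, and that an exit of $t$ *serves* $t$.

A *plan* *keeps* some gaps and *breaks* the others. In each broken gap it chooses one exit of each end. The only restriction is that a terminal between two broken gaps must receive two different exits. The *members* of the plan are the kept gaps and the chosen exits. So each rim terminal is served by exactly two members.

**Lemma 3.1.**

1. *If $T$ contains all members of a plan and $C\not\subseteq T$, then $T$ is a solution.*
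2. *Every solution $T$ contains a plan whose members are pairwise edge-disjoint and which keeps exactly the gaps contained in $T$.*

*Proof.* (1) From a rim terminal $t$, walk in each direction along the rim. On reaching the first gap that is not contained in $T$, take the chosen exit. Since $C\not\subseteq T$, the two resulting paths share no rim node other than $t$. By the restriction on plans, they are not the same spoke at $t$. So every rim terminal has two edge-disjoint paths to $w$, and $T$ satisfies (1.1).

(2) Let $R\not\subseteq T$ be a gap with an end $t$. Let $W$ be the node set of the longest subpath of $R$ that starts at $t$ and lies in $T$. The Steiner cut $\delta(W)$ contains at most one rim edge of $T$, so it contains a spoke of $T$. This gives an exit of $t$ in $R$.

If neither gap at $t$ lies in $T$, let $W'$ be the corresponding set in the other gap. The Steiner cut $\delta(W\cup W')$ contains no rim edge of $T$, so it contains two spokes of $T$. Hence the two exits of $t$ can be chosen different.

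The two exits in a broken gap are separated by an edge missing from $T$. Members in different gaps could share only a spoke at a common end, and we have just avoided this. $\square$

For each solution $T$ we fix a plan as in (2), and call it *the plan of $T$*.

### 3.2. Proof of Theorem 3.1

Validity is Lemma 2.1. If $|S|\le1$, the polytope is the unit cube. Suppose that $|S|=2$ and that $x$ satisfies (1.1) and (1.2). By the max-flow min-cut theorem, the capacities $x$ admit a flow of value 2 between the terminals, which we may take to use each edge in one direction only. By flow integrality, this flow is a convex combination of 0–1 flows of value 2. So $x$ dominates a convex combination of solutions. Supersets of solutions are solutions and $x\le 1$, whence $x\in\mathrm{STECSP}(G,S)$.

From now on $|S|\ge3$, and so $s\ge2$. As $G$ is 3-edge connected, $E$ and all the sets $E\setminus\{e\}$ are solutions, and the polytope is full dimensional. Let $ax\ge\alpha$ define a facet that is not defined by a trivial or a Steiner cut inequality. We regard $a$ as a cost, and call a solution *tight* if it costs $\alpha$. The choice of the facet implies the following.

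* **(P1)** Every edge is missed by some tight solution.
* **(P2)** Every Steiner cut has at least three edges in some tight solution.

Adding an edge to a tight solution that misses it shows that $a\ge0$. Also $\alpha>0$, for otherwise all tight solutions would miss an edge $e$ with $a(e)>0$, and $x(e)\ge0$ would define the facet. It suffices to find one inequality (2.1) or (2.2) that every tight solution satisfies with equality.

**Case 1.** $a(C)\ge\alpha$.

The cost of a plan, or of any family of paths, is the sum of the costs of its members. By Lemma 3.1(1), the union of a plan is a solution or contains $C$. Hence *every plan costs at least $\alpha$*. So the plan of a tight solution $T$ costs exactly $\alpha$, and the edges of $T$ outside this plan cost zero.

For a rim terminal $t$, let $W_t$ be the set of nodes reachable from $t$ by rim edges of cost zero.

**Claim 3.1.** *Every rim terminal has a spoke of cost zero.*

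*Proof.* Suppose that $t$ has none. Let $R$ be a gap at $t$, and let $e$ be its edge at $t$. By (P1), some tight solution misses $e$. Its plan breaks $R$, and the exit of $t$ in $R$ is a single spoke $h$. We obtain another plan by keeping $R$, or by replacing $h$ with any exit that starts with $e$. These plans are not cheaper, so $R$ and all these exits cost at least $a(h)>0$.

Thus both gaps at $t$ and all exits of $t$ have positive cost. It follows that $t$ is the only terminal in $W_t$, and that all edges of the Steiner cut $\delta(W_t)$ have positive cost.

Now let $T$ be any tight solution. The edges of $T\cap\delta(W_t)$ all lie in its plan. Each of the two members serving $t$ has exactly one edge in $\delta(W_t)$. Any other member meeting this cut would be an exit that starts at the far end of a gap $R$ at $t$ and leaves the rim in $W_t$. Such an exit costs more than $R$, so keeping $R$ would give a cheaper plan. Hence $|T\cap\delta(W_t)|=2$ for every tight $T$, contrary to (P2). $\square$

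Fix a spoke $f_t$ of cost zero at each rim terminal $t$, and let $F$ be the set of these spokes. A *link* is a gap, or an exit that is not one of the spokes $f_t$. A *cover* is a set of links that serves every rim terminal. In other words, we consider edge covers of the cycle whose nodes are the rim terminals and whose edges are the gaps, with the other links acting as half-edges.

**Claim 3.2.** *Every cover costs at least $\alpha$. The links in the plan of a tight solution form a cover of cost $\alpha$. For each rim terminal $t$, there is a cover $M_t$ of cost $\alpha$ in which two links serve $t$.*

*Proof.* Given a cover, keep its gaps and break the others. A terminal $t$ with one broken gap takes $f_t$ as its exit. A terminal $t$ with two broken gaps is served by an exit of the cover. It takes this exit in one gap and $f_t$ in the other. The resulting plan costs no more than the cover, which proves the first assertion.

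In any plan, at most one of the two members serving $t$ is $f_t$. So the links of the plan form a cover of the same cost. For the last assertion, take a tight solution that misses $f_t$. $\square$

**Claim 3.3.** *The number $s$ is odd. There is $\beta>0$ such that every gap costs $\beta$, every link costs at least $\beta$, and $\alpha=\beta(s+1)/2$.*

*Proof.* Let $m_t$ be the least cost of a link serving $t$. Consider a gap $R$ with ends $t$ and $t'$. If an exit in $M_t$ serves $t$, then deleting it leaves a cover, so $m_t=0$. Otherwise $M_t$ contains both gaps at $t$. Replacing $R$ by a cheapest link serving $t'$ then leaves a cover, so

$$m_t\le a(R)\le m_{t'}. \tag{3.1}$$

In both cases $m_t\le m_{t'}$. Going around the rim, we see that all $m_t$ have the same value $\beta$. No cover costs zero, so $\beta>0$. Thus (3.1) always holds, and every gap costs $\beta$.

The cover $M_t$ has at least $(s+1)/2$ links, and there is a cover made of $\lceil s/2\rceil$ gaps. Therefore $\beta(s+1)/2\le\alpha\le\beta\lceil s/2\rceil$, and the claim follows. $\square$

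Since all gaps have positive cost, the sets $W_t$ are disjoint arcs with one terminal each. The nodes of a gap that lie in no $W_t$, if there are any, form one further arc. This partition and $F$ define an inequality (2.1) with $q=s$. Write it as $bx\ge s+1$.

Every edge with $b(e)>0$ has positive cost. For rim edges, this follows from the definition of $W_t$. A spoke outside $F$ can be reached from one end of a gap at cost at most $\beta/2$, and it completes this path to a link. So it costs at least $\beta/2$.

Let $T$ be tight. Then $b(T)$ is the sum of $b(L)$ over the links $L$ in its plan. These links form a cover of cost $\beta(s+1)/2$. As $s$ is odd, there are at least $(s+1)/2$ of them. Hence there are exactly $(s+1)/2$, each of cost $\beta$.

An exit of $t$ that costs $\beta$ cannot reach the arc $W_{t'}$ at the far end of its gap, since it would then cost $\beta$ plus the positive cost of its spoke. So, apart from edges inside arcs, each of our links consists of one edge of $\Delta_2\setminus F$ or of two edges of $\Delta_1$. Thus $b(L)=2$ for each of them, and $b(T)=s+1$. This settles Case 1.

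**Case 2.** $a(C)<\alpha$.

Put $\mu=\alpha-a(C)>0$. The rim is not a solution, so $w\in S$. The rim together with any two spokes is a solution, so

$$a(g)+a(h)\ge\mu\quad\text{for distinct spokes } g,h. \tag{3.2}$$

Traverse each gap $R$ clockwise. For a spoke $h$ at a node of $R$, ends included, let $d_R(h)$ be the cost of the part of $R$ before that node. For two spokes $g,h$ on $R$, define

$$\sigma_R(g,h)=\bigl(d_R(g)+a(g)\bigr)-\bigl(d_R(h)-a(h)\bigr).$$

Then

$$\sigma_R(g,h)\ge\mu\quad\text{for distinct spokes } g,h \text{ on } R. \tag{3.3}$$

Indeed, if $g$ comes strictly before $h$, replace the part of $R$ between them by $g$ and $h$. This turns $C$ into a cycle through all terminals, of cost $a(C)+\sigma_R(g,h)$. Otherwise $d_R(g)\ge d_R(h)$, and (3.2) applies.

**Claim 3.4.** *Every tight solution $T$ contains a tight solution $K$ with exactly two spokes. Either $K$ contains $C$, or $K$ is the union of a plan that breaks exactly one gap.*

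*Proof.* If $C\subseteq T$, take $C$ and two spokes of $T$. Otherwise, let $K$ be the union of the plan of $T$, which is a solution by Lemma 3.1(1). Its cost is $a(C)$ plus one term $\sigma_R(g,h)$ for each broken gap $R$. As $a(K)\le a(C)+\mu$, inequality (3.3) allows only one broken gap. $\square$

The edges of $T\setminus K$ cost zero. So (P2), applied to $\delta(w)$, gives a spoke $f=wv$ with $a(f)=0$. By (3.2), every other spoke costs at least $\mu$. Let $\mathcal R_f$ be the set of gaps that do not contain $v$.

**Claim 3.5.** *Each gap $R\in\mathcal R_f$ has an edge $e_R$ with the following property. Whenever $\sigma_R(g,h)=\mu$, the edge $e_R$ has positive cost and lies between $g$ and $h$.*

*Proof.* All spokes on $R$ cost at least $\mu$, so (3.3) also holds when $g=h$. Let $\lambda$ be the maximum of $d_R(h)-a(h)$ over the spokes $h$ on $R$. If $\sigma_R(g,h)=\mu$, then $h$ minimizes $\sigma_R(g,\cdot)$, and so it attains this maximum. Hence

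$$d_R(g)=\lambda+\mu-a(g)\ \le\ \lambda\ <\ \lambda+a(h)=d_R(h).$$

Let $e_R$ be the edge along which the accumulated cost of $R$ passes from at most $\lambda$ to more than $\lambda$. If there is no such edge, then there is no such pair $g,h$, and any edge will do. $\square$

Consider the inequality

$$x(\delta(w)\setminus\{f\})+\sum_{R\in\mathcal R_f}x(e_R)\ \ge\ |\mathcal R_f|+1. \tag{3.4}$$

It is of type (2.2). Indeed, deleting $v$ and the edges $e_R$ splits the rim into $|\mathcal R_f|+1$ arcs, each containing a terminal. Take these as $V_2,\dots,V_p$, put $V_0=\{v\}$, and let $F$ consist of $f$ and the two rim edges at $v$.

Let $T$ be tight, and let $K$ be as in Claim 3.4. All edges of $T$ of positive cost lie in $K$. In particular, so do all spokes of $T$ other than $f$.

Suppose first that $f\in K$. Then $T$ has exactly one spoke other than $f$. A gap broken in $K$ must contain $v$, so $T$ contains every $e_R$. Thus (3.4) holds with equality.

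Suppose now that $f\notin K$, and let $g,h$ be the spokes of $K$. Since $a(g)+a(h)\ge2\mu$, the set $K$ does not contain $C$. So it breaks one gap $R$, and $\sigma_R(g,h)=\mu$ with the spokes named in clockwise order. If $R$ contained $v$, we would have

$$\sigma_R(g,f)+\sigma_R(f,h)=\sigma_R(g,h)+2a(f)=\mu,$$

contrary to (3.3). Hence $R\in\mathcal R_f$. By Claim 3.5, $e_R$ has positive cost and is not in $K$, so it is not in $T$. Therefore $T$ has two spokes other than $f$, and it contains all the chosen rim edges but one. Again (3.4) holds with equality.

This settles Case 2 and proves the theorem. $\square$

### 3.3. Facets

The proof uses only special members of the two families. It therefore also yields the necessary conditions of [6, Theorem 3.2], in the following form.

**Corollary 3.1.** *Let $G\in\Gamma$ and $S\subseteq V$. Every facet of $\mathrm{STECSP}(G,S)$ is defined by a trivial inequality, a Steiner cut inequality, or one of the following:*

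1. *an inequality (2.1) in which each arc contains at most one terminal and $F$ consists of one spoke at each rim terminal;*
2. *when $w\in S$ and $s\ge2$, an inequality (3.4), for some spoke $f$ and some choice of one edge $e_R$ in each gap $R\in\mathcal R_f$.*

## 4. ALGORITHMIC ASPECTS

Corollary 3.1 gives a direct way to separate a point $x$ from $\mathrm{STECSP}(G,S)$ when $G\in\Gamma$. The trivial inequalities are checked one by one, and the Steiner cut inequalities by minimum cut computations. The other two families may have exponentially many members, but their choices are made independently in each gap.

For the first family, which occurs only when $s$ is odd and at least 3, let $f_t$ be a spoke of largest $x$-value at $t$. In each gap, the partition is determined by one or two rim edges. We try all possibilities and retain the one that contributes least to the left-hand side. For the second family, we try each spoke $f$, and let $e_R$ be an edge of least $x$-value in $R$. Hence separation on $\Gamma$ takes polynomial time, as stated in [6, Corollary 3.1].

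## 5. CONCLUDING REMARKS

We have reproved the description of $\mathrm{STECSP}(G,S)$ for wheels with multiple spokes and arbitrary terminals. The proof shows where each family comes from. Inequality (2.1) expresses that covering an odd cycle of $s$ terminals requires $(s+1)/2$ links. Inequality (2.2) is needed only for facets that the rim violates.

In [6], Theorem 3.1 is combined with a composition theorem for 3-edge cutsets whose endnodes are all terminals, in order to treat a larger class of graphs. We have not reproved the composition theorem. That application uses only the statement of Theorem 3.1, so the present proof can be substituted there.

## REFERENCES

[1] M. Baïou and A.R. Mahjoub, Steiner 2-edge connected subgraph polytopes on series-parallel graphs. *SIAM J. Discrete Math.* **10** (1997) 505–514.

[2] F. Barahona and A.R. Mahjoub, On two-connected subgraph polytopes. *Discrete Math.* **147** (1995) 19–34.

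[3] T. Gallai, Neuer Beweis eines Tutte'schen Satzes. *Magyar Tud. Akad. Mat. Kutató Int. Közl.* **8** (1963) 135–139.

[4] L. Lovász, Graph theory and integer programming. *Ann. Discrete Math.* **4** (1979) 141–158.

[5] A.R. Mahjoub, Two-edge connected spanning subgraphs and polyhedra. *Math. Program.* **64** (1994) 199–208.

[6] A.R. Mahjoub and P. Pesneau, On the Steiner 2-edge connected subgraph polytope. *RAIRO-Oper. Res.* **42** (2008) 259–283.

[7] A.R. Mahjoub and P. Pesneau, On the Steiner 2-edge connected subgraph polytope. Technical Report RR-06:02, LIMOS, Université Blaise Pascal, Clermont-Ferrand (2006).

[8] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin (2003).
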